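# A Fourth-Root Law for Variable Selection in Multi-Group Sparse Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-Group Sparse Discriminant Analysis is known to select the $s$ relevant variables when the weakest signal exceeds the noise level by a factor $\sqrt s$. We determine how far this factor can be lowered. For well-conditioned, irrepresentable covariance matrices, its exact order is $s^{1/2}$ when the tuning parameter is fixed in advance, $s^{1/3}$ under the best tuning, and $s^{1/4}$ when unions of supports from the solution path are allowed. Two fits attain the last rate. In a two-group example at that rate, a relevant variable never enters the path, so thresholding and refitting cannot help. Our bounds also match in the number of groups and in their separation. They show that three groups with signals of constant size can defeat every tuning parameter at sample sizes of order $s^{8/3}\log p$, contrary to the scaling $s\log p$ stated by Gaynanova and Kolar [4].

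## 1 Introduction

Suppose we observe $n$ independent labelled vectors $X_i\in\mathbb R^p$. Of these, $n_g\ge1$ have label $Y_i=g\in\{1,\dots,G\}$ and distribution $\mathcal N(\mu_g,\Sigma)$. The dimension $p$ may far exceed $n$, but the optimal classifier depends only on a set $A$ of $s$ variables, which we wish to find.

Let $\bar X_g$ be the group averages and $n_{\le r}=n_1+\dots+n_r$. Discriminant analysis uses the pooled covariance matrix $W$ and the $p\times(G-1)$ contrast matrix $D$, given by

$$W=\frac1{n-G}\sum_{i=1}^n(X_i-\bar X_{Y_i})(X_i-\bar X_{Y_i})^\top,\qquad D_r=\sqrt{\frac{n_{r+1}}{n\,n_{\le r}\,n_{\le r+1}}}\;\sum_{g\le r}n_g(\bar X_g-\bar X_{r+1}).$$

Multi-Group Sparse Discriminant Analysis (MGSDA) [3] is a group lasso built from $W$ and $D$. It extends the two-group method of [7], whose sign recovery was analyzed in [5]. Gaynanova and Kolar [4] give conditions under which MGSDA selects $A$. Their signal strength condition contains a factor $\sqrt s$, which they attribute to the exchange of one matrix norm for another. Later work on multi-group methods treats a different objective [6], or prediction and estimation [1, 2].

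The same factor is familiar in regression. Selection theorems for the lasso and group lasso either pay it or assume control of the inverse covariance in an $\ell_\infty$ sense [10, 15, 18]. It is called the bias of the lasso in [16, 17], where it motivates nonconvex penalties. These analyses make the shrinkage smaller than the signal, which is natural when signs must be recovered. The target in [4], however, is only a set of nonzero rows. A row is lost only when shrinkage cancels its signal almost exactly, and such cancellation is hard to sustain as the tuning parameter varies.

This paper quantifies that observation. Let $\Psi_{\min}$ be the minimal signal strength and $\Lambda$ the separation between the groups, both defined in §2. We show that the worst-case threshold for exact selection is

$$\Psi_{\min}\asymp s^\gamma\sqrt{\frac{G+\log p}{n}}\times\begin{cases}\sqrt{1+\Lambda},&G=2,\\ 1+\Lambda,&G\ge3.\end{cases}\tag{1.1}$$

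Here $\gamma=1/2$ for a prespecified tuning parameter, $\gamma=1/3$ for the best one, and $\gamma=1/4$ for the best union of supports. The lower bounds assume $\Lambda\gtrsim s\Psi_{\min}^2$, which holds automatically up to a constant when $G$ is bounded. We know of no published version of the last two rates, for MGSDA or for the ordinary lasso path.

The upper bounds rest on a monotone functional of the dual path. The lower bounds use weak variables that pass through zero one after another. Variables that change sign were used for a different purpose in [8], to build lasso paths with many segments. We treat the irrelevant variables by the primal-dual witness method [15] and the decomposition in [4], made uniform over the path.

We set notation in §2. The deterministic bounds and the examples are in §3, and the main theorems are in §4. Their consequences for the sample size follow in §5, and open questions in §6. All proofs are in §7.

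## 2 Preliminaries

The rows of a matrix $V$, written as column vectors, are $v_j$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest $\ell_1$ norm of a row. Also $\langle V,Z\rangle=\operatorname{Tr}(V^\top Z)$ and $\|Z\|_\Omega^2=\langle Z,\Omega Z\rangle$. An average over $i\in I$ is written $\operatorname{avg}_I$, and $\Pi(y)=y/\max(1,\|y\|)$ is the projection onto the unit ball. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

We condition on the labels and put $q=G-1$, $m=n-G$ and $L=G+\log p$, with $p\ge2$. Let $\Delta=\mathbb ED$. The columns of $D-\Delta$ are independent $\mathcal N(0,\Sigma/n)$ vectors. Independently, $mW=UU^\top$, where $U$ has $m$ independent $\mathcal N(0,\Sigma)$ columns.

The set $A$ consists of the nonzero rows of $\Psi=\Sigma^{-1}\Delta$, and $\Psi_{\min}=\min_{j\in A}\|\psi_j\|$. Define

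$$\Gamma=\Sigma_{AA}^{-1},\qquad M=\Delta_A^\top\Gamma\Delta_A,\qquad \Lambda=\|M\|,\qquad Q=(I+M)^{-1},\qquad \nu=\|Q\|,$$

and $\sigma_{jj\cdot A}=\Sigma_{jj}-\Sigma_{jA}\Gamma\Sigma_{Aj}$. Note that $\Delta_{A^c}=\Sigma_{A^cA}\Gamma\Delta_A$. The noise level and the signal-to-noise ratio are

$$\lambda_0=\sqrt{\frac{\nu L}{n}},\qquad \theta=\frac{\Psi_{\min}}{(1+\Lambda)\lambda_0}.$$

We always have $(1+\Lambda)^{-1}\le\nu\le1$. The left bound is attained when $G=2$, and the right one when $M$ is singular. This accounts for the two cases in (1.1).

MGSDA minimizes

$$\tfrac12\operatorname{Tr}(V^\top WV)+\tfrac12\|D^\top V-I\|_F^2+\lambda\sum_{j=1}^p\|v_j\|\tag{2.1}$$

over $V\in\mathbb R^{p\times q}$. We write $\widehat A(\lambda)$ for the row support of a minimizer. If there are several minimizers, our statements hold for each of them.

## 3 The Solution Path in the Population Setting

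Replace $(W,D)$ in (2.1) by $(\Sigma,\Delta)$ and suppose that $\|\Sigma_{A^cA}\Gamma\|_\infty<1$. As in [4, Theorem 1], the solution vanishes outside $A$. On $A$ it minimizes

$$\tfrac12\|V-B\|_{\Omega^{-1}}^2+\lambda\sum_{j\in A}\|v_j\|,\tag{3.1}$$

with $\Omega=(\Sigma_{AA}+\Delta_A\Delta_A^\top)^{-1}$ and $B=\Psi_AQ$. Our first result applies to any problem of this form, including the ordinary lasso.

**Theorem 1.** *Let $\Omega\in\mathbb R^{s\times s}$ be positive definite and let $B\in\mathbb R^{s\times q}$ have nonzero rows. Let $J(\lambda)$ be the set of zero rows of the minimizer of (3.1), and put $\eta=\lambda\|\Omega\|/\min_j\|b_j\|$. Then*

$$|J(\lambda)|\le s\eta^2,\qquad \int_1^2|J(\lambda/w)|\,dw\le2s\eta^3,\qquad |J(\lambda)\cap J(\lambda/2)|\le9s\eta^4.$$

The first inequality is the standard bound on false negatives through the estimation error [12]. Since $\|b_j\|\ge\Psi_{\min}/(1+\Lambda)$, it yields condition (3.5) of [4]. The other two replace $\sqrt s$ in that condition by $(2s)^{1/3}$ and $(9s)^{1/4}$.

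We now construct an example for each exponent.

**Model $\gamma$.** Fix $\gamma\in\{1/2,1/3,1/4\}$, a small constant $\epsilon$, and large constants $\sigma$ and $C_0\ge128$. Let $s$ be large, $R=s^\gamma$ and $K=\lfloor\epsilon R\rfloor$. Split $A$ into a set $F$ of weak variables and a set $S$ of strong variables. Each $i\in F$ has an integer *height* $a_i$.

- For $\gamma=1/2$, the set $F$ has one variable, with a height in $\{0,\dots,K\}$.
- For $\gamma=1/3$, it has one variable of each height $0,\dots,K$.
- For $\gamma=1/4$, it has a block $I_a$ of $d=\lceil R\rceil$ variables of each height $a=-K,\dots,K$, and one further variable $\star$ of height $0$.

In each case

$$|F|\le s/R^2\le\sqrt s\le R^2.\tag{3.2}$$

Let $\Gamma$ be symmetric with unit diagonal, with $\Gamma_{ij}=a_i/|S|$ for $i\in F$ and $j\in S$. When $\gamma=1/4$, also set $\Gamma_{\star i}=1/(2d)$ for $i\in F\setminus\{\star\}$. All other entries are zero. By (3.2), $\|\Gamma-I\|\le\sqrt2\,\epsilon+\sqrt\epsilon\le1/2$.

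Given a unit vector $u\in\mathbb R^q$ and numbers $\Psi_{\min}>0$ and $\Lambda\ge C_0s\Psi_{\min}^2$, set

$$\Sigma=\begin{pmatrix}\Gamma^{-1}&0\\0&\sigma^2I_{p-s}\end{pmatrix},\qquad \Psi_A=\Psi_{\min}\,\beta u^\top,\qquad \beta_j=\begin{cases}1,&j\in F,\\ \rho,&j\in S.\end{cases}$$

Choose $\rho\ge1$ so that $M=\Lambda uu^\top$, which is possible by continuity, and choose group means with $\Delta=\Sigma\Psi$. The eigenvalues of $\Sigma_{AA}$ lie in $[2/3,2]$, so

$$\rho\ge8,\qquad \rho^2\Psi_{\min}^2\le3\Lambda/s.\tag{3.3}$$

Informally, the models work as follows. Put $\tau=\Psi_{\min}/((1+\Lambda)\lambda)$. Shrinkage of the strong variables displaces a weak variable of height $a$, which then vanishes when $|\tau-a|\le1$. One weak variable therefore defeats one tuning parameter, and $K+1$ of them defeat all $\tau\le K$. In the third model, the subgradients of the blocks cancel the signal of $\star$ throughout that range, because

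$$\frac12\sum_{a=-K}^K\Pi(h-a)=h\qquad\text{for }0\le h\le K.\tag{3.4}$$

Indeed, the left side vanishes at $0$ and has slope one between consecutive integers. Bounded eigenvalues allow about $s/R^2$ variables of height comparable to $R$. The three models use about $1$, $R$ and $R^2$ of them, which gives the three exponents.

## 4 Sharp Conditions for Variable Selection by MGSDA

Fix $\kappa\ge1$ and $\alpha\in(0,1]$. We use two conditions.

**(C1)** Conditioning. $\|\Sigma_{AA}^{-1}\|\le\kappa$ and $\max_{j\notin A}\sigma_{jj\cdot A}\le\kappa$.

**(C2)** Irrepresentability. $\|\Sigma_{A^cA}\Sigma_{AA}^{-1}\|_\infty\le1-\alpha$.

Condition (C2) is the one used in [10]. It imposes the irrepresentable condition of [4] for every subgradient, which we need because the subgradient moves along the path. Our models satisfy both conditions with $\alpha=1$ and $\kappa=\max(2,\sigma^2)$.

**Theorem 2.** *Assume (C1) and (C2). There is a constant $C_1$, depending only on $\kappa$ and $\alpha$, with the following property. If*

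$$n\ge C_1(s\log p+G),\qquad \lambda\ge C_1\lambda_0,\qquad \Psi_{\min}\ge16\kappa\,s^\gamma(1+\Lambda)\lambda,$$

*then with probability at least $1-C/p$:*

*(a) for $\gamma=1/2$, $\widehat A(\lambda)=A$;*

*(b) for $\gamma=1/3$, $\widehat A(\widehat\lambda)=A$, where $\widehat\lambda$ maximizes the number of selected variables over $[\lambda/2,\lambda]$;*

*(c) for $\gamma=1/4$, $\widehat A(\lambda)\cup\widehat A(\lambda/2)=A$.*

With $\lambda=C_1\lambda_0$, the signal condition asks that $\theta$ be a large multiple of $s^\gamma$. The sample size condition is additive in $G$, whereas that of [4] contains $(G-1)s\log p$. The next theorem shows that all three exponents are sharp.

**Theorem 3.** *There are absolute constants $\epsilon,\sigma,C_0,s_0$ with the following property. Consider Model $\gamma$ with $s\ge s_0$, $p\ge2s$, any $G\ge2$, any $u$, and*

$$s^\gamma/2\le\theta\le2s^\gamma.$$

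*Each of the following holds with probability at least $1-C/p$.*

*(a) For $\gamma=1/2$, any given $\lambda>0$ and a height chosen according to $\lambda$, we have $\widehat A(\lambda)\ne A$.*

*(b) For $\gamma=1/3$, we have $\widehat A(\lambda)\ne A$ for all $\lambda>0$ simultaneously.*

*(c) For $\gamma=1/4$, every set $\widehat A(\lambda)$, $\lambda>0$, that contains $\star$ also contains an irrelevant variable. Hence no union of these sets equals $A$.*

Parts (b) and (c) cover every way of choosing the tuning parameters, even with knowledge of $A$. One might still hope to take $\lambda$ below the noise level and remove the false selections afterwards. In general this fails as well.

**Theorem 4.** *The constants in Theorem 3 can be chosen so that the following also holds. In part (c), let $G=2$ and $\log p\ge s\log^2n$. Then, with probability at least $1-C/n$,*

$$\star\notin\bigcup_{\lambda>0}\widehat A(\lambda).$$

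The hypotheses hold, for example, when $n=s^4$, $\log p\asymp\sqrt n$, $\Lambda=1$ and $\theta=s^{1/4}$. Thus the exponent $1/4$ cannot be improved by any procedure that reports only variables appearing somewhere on the path. This includes thresholding, refitting followed by pruning, and adaptive reweighting that discards zero rows.

### 4.1 Outline of the proofs

Define

$$\widehat\Psi=W_{AA}^{-1}D_A,\qquad \widehat M=D_A^\top\widehat\Psi,\qquad \widehat Q=(I+\widehat M)^{-1},\qquad \widehat\Omega=(W_{AA}+D_AD_A^\top)^{-1}.$$

The oracle solution $\widetilde V$ minimizes (2.1) over matrices supported on $A$. It solves (3.1) with $\widehat\Omega$ and $\widehat B=\widehat\Psi\widehat Q$. Let $t=1/\lambda$ and let $Z$ be its subgradient. Since $\widehat\Omega=W_{AA}^{-1}-\widehat\Psi\widehat Q\widehat\Psi^\top$,

$$t\widetilde V=\widehat\Psi H-W_{AA}^{-1}Z,\qquad H=\widehat Q(tI+\widehat\Psi^\top Z).\tag{4.1}$$

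This rearranges [4, Lemma 3]. We first find the part of the path on which MGSDA agrees with the oracle.

**Lemma 5.** *Each of the following holds with probability at least $1-C/p$.*

*(i) Under the conditions of Theorem 2, the oracle solution is the unique minimizer of (2.1) for every tuning parameter that is at least $C_1\lambda_0/2$.*

*(ii) Under the conditions of Theorem 3, every $\lambda$ with $\widehat A(\lambda)\subseteq A$ satisfies $\lambda\ge c\sigma\lambda_0$, where $c$ does not depend on $\sigma$ or $\epsilon$.*

Theorem 2 follows by applying Theorem 1 to the oracle problem. For the lower bounds we show that the cancellations in §3 survive perturbation. The next lemma is deterministic.

**Lemma 6.** *Consider Model $\gamma$. Let $Z$ be a subgradient of $\sum_j\|v_j\|$ at $V\in\mathbb R^{s\times q}$. Suppose that, for some $t>0$ and $x\in\mathbb R^q$ with $\|x\|\le K$,*

$$tV=\beta x^\top-\Gamma Z+E-NZ+E'.\tag{4.2}$$

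*Assume that whenever $I$ is a singleton, a block $I_a$, or $S$,*

$$\|\operatorname{avg}_Ie_i\|\le C_*\frac{1+\|x\|}{R}\Big(\frac1R+\frac1{\sqrt{|I|}}\Big),\tag{4.3}$$

*and that*

$$R\|N\|\le\epsilon,\qquad\|N_{FS}\mathbf 1\|\le\epsilon,\qquad\|E'\|_F\le\epsilon.\tag{4.4}$$

*If $\epsilon$ is small in terms of $C_*$ and $s$ is large in terms of $\epsilon$, then:*

*(i) for $\gamma\in\{1/2,1/3\}$, $v_i=0$ for every $i\in F$ with $\big|\|x\|-a_i\big|\le0.6$;*

*(ii) for $\gamma=1/4$, $v_\star=0$.*

For Theorem 4 we must follow the path after irrelevant variables have entered. The scaled lasso residual is a projection onto a polytope [11]. We show that on the relevant subspace this projection is nearly a rescaling, so (4.2) continues to hold. The argument uses rotation invariance and a net, as in Milman's proof of Dvoretzky's theorem [9]. Below, $\Pi_{\mathcal K}$ denotes projection onto a convex set $\mathcal K$.

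**Lemma 7.** *Let $s$ be large, $\sigma\ge1$ and $n\ge\log p\ge s\log^2n$. Let $\mathcal K=\{\vartheta\in\mathbb R^{n-1}:\max_j|\mathbf x_j^\top\vartheta|\le1\}$, where the $\mathbf x_j$ are $p-s$ independent $\mathcal N(0,\sigma^2I/(n-2))$ vectors. Fix a subspace $\mathcal E$ of dimension at most $s+1$. With probability at least $1-C/n$, the set $\mathcal K$ lies in the centered ball of radius $r=2\sigma^{-1}\sqrt{n/\log p}$, and every nonzero $w\in\mathcal E$ satisfies*

$$\Pi_{\mathcal E}\Pi_{\mathcal K}(w)=\phi(w)\,w+f(w),\qquad\phi(w)>0,\qquad\|f(w)\|\le C/\sqrt{\log n}.$$

## 5 Consequences for the Sample Size

Consider all distributions satisfying (C1) and (C2), for a sufficiently large fixed $\kappa$, with given $\Psi_{\min}$ and $\Lambda\ge C_0s\Psi_{\min}^2$. Let $s\ge s_0$ and $p\ge2s$. By Theorems 2 and 3, the sample size beyond which a rule succeeds on this whole class has order

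$$\frac{s^{2\gamma}(1+\Lambda)L}{\Psi_{\min}^2}\quad\text{for }G=2,\qquad\qquad\frac{s^{2\gamma}(1+\Lambda)^2L}{\Psi_{\min}^2}\quad\text{for }G\ge3.$$

The requirement $n\gtrsim s\log p+G$ is of smaller order. The table gives three cases with $\Lambda=C_0s\Psi_{\min}^2$.

| Rule | $\Psi_{\min}\asymp s^{-1/2}$, any $G$ | $\Psi_{\min}\asymp1$, $G=2$ | $\Psi_{\min}\asymp1$, $G\ge3$ |
|---|---|---|---|
| Prespecified $\lambda$ | $s^2L$ | $s^2L$ | $s^3L$ |
| Best $\lambda$ | $s^{5/3}L$ | $s^{5/3}L$ | $s^{8/3}L$ |
| Best union | $s^{3/2}L$ | $s^{3/2}L$ | $s^{5/2}L$ |

The last column contradicts Theorem 2 of [4] as stated in the arXiv version. To see this in the random-label setting of that paper, take three equally likely groups. Use $\Sigma$ and $\beta$ from Model $1/3$ with $\Lambda/\Psi_{\min}^2=C_0s$, pad $\beta$ with zeros, and set $\mu_g=\sqrt{3/2}\,(g-2)\Sigma\beta$. Let $p=s^3$.

Given the labels, this is Model $1/3$ with $\Psi_{\min}\to1$ in probability. For a suitable $n\asymp s^{8/3}\log p$, Theorem 3(b) shows that with probability tending to one no tuning parameter selects $A$. Yet the smallest tuning parameter permitted in [4] has order $(1+\Lambda)^{-1}\sqrt{\log p/n}$. For this value, the signal condition there reads $\Psi_{\min}\gtrsim\sqrt{s\log p/n}$. All hypotheses of that theorem therefore hold for large $s$, whatever its constants.

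The discrepancy comes from the factor $(1+\Lambda)^{-1}$ in the stated tuning parameter. The last step in the proof of [4, Theorem 6] requires a lower bound on $\lambda$ without that factor.

## 6 Discussion

The factor $\sqrt s$ in [4] is necessary for a prespecified tuning parameter. A second fit lowers it to $s^{1/4}$, and no union of supports does better. At these weaker signals a selected row may point in the wrong direction, so the classifier should be refitted on the selected set.

Our lower bounds concern the MGSDA path and are not information-theoretic. In regression, procedures that relax the penalty on variables already selected avoid any power of $s$ [17]. Theorem 4 is proved only for two groups and very large $p$. We leave open its extension to more groups and to $p$ polynomial in $n$. We also leave open the range $\Lambda\ll s\Psi_{\min}^2$, which can occur only when $G$ grows.

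## 7 Technical Proofs

We use three standard facts.

- **(F1)** A centered Gaussian vector in $\mathbb R^k$ with covariance at most $I$ has norm at most $\sqrt k+\sqrt{2y}$ with probability at least $1-e^{-y}$.
- **(F2)** For $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+\sqrt{2y}$ of $\sqrt k$ with probability at least $1-2e^{-y}$ [13, Corollary 5.35].
- **(F3)** Suppose the increments of a process have sub-Gaussian norm bounded by a metric with covering numbers $\mathsf N(\cdot)$. Then its oscillation is at most $C\big(\int_0^\infty\sqrt{\log\mathsf N(\varsigma)}\,d\varsigma+\sqrt y\operatorname{diam}\big)$ with probability at least $1-2e^{-y}$ [14, Theorem 8.1.6].

The auxiliary Lemmas 8 and 9 are in §7.5.

### 7.1 Proof of Theorem 1

Put $\omega=\|\Omega\|$ and $b=\min_j\|b_j\|$. Let $V_t$ and $Z_t$ be the minimizer and its subgradient at $\lambda=1/t$. Then

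$$tV_t=tB-\Omega Z_t,\qquad\langle V_t,Z-Z_t\rangle\le0\quad\text{whenever }\max_j\|z_j\|\le1.\tag{7.1}$$

Since $\|Z_t\|_F^2\le s$, we have $\|V_t-B\|_F^2\le sb^2\eta^2$. Each zero row contributes at least $b^2$ to the left side, which proves the first inequality.

For $t<t'$, adding the inequalities (7.1) at $t$ and $t'$ gives

$$\|Z_{t'}-Z_t\|_\Omega^2\le(t'-t)\langle B,Z_{t'}-Z_t\rangle.\tag{7.2}$$

Hence $Z_t$ is Lipschitz in $t$, and the nonnegative function

$$\mathcal G(t)=\sum_j\big(\|b_j\|-\langle b_j,z_j\rangle\big)$$

is nonincreasing. Each term satisfies

$$\|b_j\|-\langle b_j,z_j\rangle\le2\|v_j-b_j\|^2/\|b_j\|.$$

Indeed, if $\langle v_j,b_j\rangle\le0$, then $\|v_j-b_j\|\ge\|b_j\|$ and the bound is clear. Otherwise $z_j=v_j/\|v_j\|$ makes an acute angle $\varphi$ with $b_j$, and $\|v_j-b_j\|^2\ge\|b_j\|^2\sin^2\varphi\ge\|b_j\|^2(1-\cos\varphi)$. Summing over $j$,

$$\mathcal G(t)\le2sb\eta^2,\qquad\eta=\omega/(bt).\tag{7.3}$$

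For almost every $t$, the derivative $\dot Z_t$ exists and $t$ is not an isolated zero of any row of $tV_t$. At such $t$, each zero row of $tV_t$ has derivative zero, so $b_j=(\Omega\dot Z_t)_j$ for $j\in J(1/t)$. By (7.2),

$$b^2|J(1/t)|\le\omega\|\dot Z_t\|_\Omega^2\le\omega\langle B,\dot Z_t\rangle=-\omega\,\mathcal G'(t).$$

Integrating over $[t,2t]$, dividing by $b^2t$ and using (7.3) proves the second inequality.

Finally, let $\bar B$ have rows $b_j/\|b_j\|$. Since $\|z_j\|\le1$, we have $\|Z_t-\bar B\|_F^2\le2\mathcal G(t)/b\le4s\eta^2$. The same bound at $2t$ gives $\|Z_{2t}-Z_t\|_F\le3\sqrt s\,\eta$. A row that vanishes at both $t$ and $2t$ satisfies $tb_j=(\Omega(Z_{2t}-Z_t))_j$ by (7.1). The number of such rows is therefore at most $9s\eta^2\omega^2/(bt)^2=9s\eta^4$. $\square$

We record one more consequence. For $t<t'$, (7.1) and (7.2) give $\langle\Omega Z_t,Z_{t'}-Z_t\rangle\ge t\langle B,Z_{t'}-Z_t\rangle\ge0$. With $Z_0=0$, it follows that

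$$\|Z_{t'}-Z_t\|_\Omega^2\le\|Z_{t'}\|_\Omega^2-\|Z_t\|_\Omega^2\qquad(0\le t<t').\tag{7.4}$$

### 7.2 Proof of Theorem 2

*Proof of Lemma 5.* Under the conditions of Theorem 3,

$$n=\frac{\theta^2(1+\Lambda)^2\nu L}{\Psi_{\min}^2}\ge C_0\theta^2sL\ge R^2sL.\tag{7.5}$$

So in both parts $n\ge2G$ and Lemma 8 applies. Put

$$\mathbf X=\begin{pmatrix}D^\top\\U^\top/\sqrt m\end{pmatrix},\qquad\mathbf Y=\begin{pmatrix}I_q\\0\end{pmatrix},\qquad\mathbf Y_\perp=\mathbf Y-\mathbf X_A\widehat B.$$

The smooth part of (2.1) is $\frac12\|\mathbf Y-\mathbf XV\|_F^2$, and $\mathbf Y_\perp^\top\mathbf Y_\perp=\widehat Q$.

For $j\notin A$, the $j$th column of $\mathbf X$ is $\mathbf x_j=\mathbf X_A\Gamma\Sigma_{Aj}+\sigma_{jj\cdot A}^{1/2}\varepsilon_j$. Here $\varepsilon_j$ is centered Gaussian, is independent of $\mathbf X_A$, and has covariance between $I/n$ and $2I/n$. The oracle solution minimizes (2.1) if and only if the vectors

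$$t(\mathbf Y-\mathbf X_A\widetilde V)^\top\mathbf x_j=Z_t^\top\Gamma\Sigma_{Aj}+\sigma_{jj\cdot A}^{1/2}\big(t\mathbf Y_\perp+\mathbf X_A\widehat\Omega Z_t\big)^\top\varepsilon_j,\qquad j\notin A,\tag{7.6}$$

have norm at most one. If all these norms are below one, it is the only minimizer, since all minimizers share the same residual.

Condition on $\mathbf X_A$ and on the event in Lemma 8(i). Then $Q/2\preceq\widehat Q\preceq2Q$ and $\|\widehat\Omega\|\le2\|\Gamma\|$. By (F1), $\max_j\|\mathbf Y_\perp^\top\varepsilon_j\|\le C\lambda_0$ with probability at least $1-1/p$.

The increments of the process $t\mapsto\|(\mathbf X_A\widehat\Omega Z_t)^\top\varepsilon_j\|$ have sub-Gaussian norm at most $C\|Z_t-Z_{t'}\|_{\widehat\Omega}/\sqrt n$. The function $\|Z_t\|_{\widehat\Omega}^2$ takes values in $[0,s\|\widehat\Omega\|]$. Partitioning this interval and using (7.4), we cover the whole path by at most $1+\varsigma^{-2}$ sets of diameter $\varsigma(s\|\widehat\Omega\|)^{1/2}$, for any $\varsigma>0$. By (F3) and a union bound, with probability at least $1-2/p$,

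$$\max_{j\notin A}\sup_{t\ge0}\|(\mathbf X_A\widehat\Omega Z_t)^\top\varepsilon_j\|\le C\sqrt{\|\Gamma\|\,s\log p/n}.\tag{7.7}$$

For part (i), the norm of (7.6) is now at most $1-\alpha+C\sqrt\kappa\,t\lambda_0+C\kappa\sqrt{s\log p/n}$. This is below one when $C_1$ is large.

For part (ii), the first term of (7.6) vanishes and the $\varepsilon_j$ are independent. The matrix $Q$ has $q'=\max(1,q-1)\ge G/3$ eigenvalues equal to $\nu$. Hence $\|\mathbf Y_\perp^\top\varepsilon_j\|^2$ stochastically dominates $\nu\chi^2_{q'}/(2n)$.

The Paley–Zygmund inequality gives $\mathbb P(\chi^2_{q'}\ge q'/2)\ge1/12$. For large $p$, we also have $\mathbb P(\chi^2_1\ge\frac12\log p)\ge p^{-1/2}$. Thus $\mathbb P(\chi^2_{q'}\ge cL)\ge p^{-1/2}$, and $\max_j\|\mathbf Y_\perp^\top\varepsilon_j\|\ge c\lambda_0$ with probability at least $1-e^{-\sqrt p/2}$.

A minimizer supported in $A$ is the oracle solution. In that case (7.5)–(7.7) give $\sigma(ct\lambda_0-C/R)\le1$, which proves (ii) for large $s$. $\square$

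*Proof of Theorem 2.* The hypotheses give $\theta\ge16\kappa C_1$. For $j\in A$,

$$\|Q^{1/2}\psi_j\|\ge\Psi_{\min}/\sqrt{1+\Lambda}\ge\theta\sqrt{L/n}.$$

Apply Lemma 8(iii) to each coordinate vector. For large $C_1$, we get $\|Q^{1/2}\widehat\psi_j\|\ge\frac12\|Q^{1/2}\psi_j\|$ for all $j\in A$, with probability at least $1-C/p$. Since $\widehat Q\succeq Q/2$,

$$\|\widehat b_j\|=\|\widehat Q\widehat\psi_j\|\ge\frac{\|Q^{1/2}\widehat\psi_j\|}{2\sqrt{1+\Lambda}}\ge\frac{\Psi_{\min}}{4(1+\Lambda)}.$$

Also $\|\widehat\Omega\|\le2\kappa$. Theorem 1 therefore applies to the oracle problem with $\eta\le s^{-\gamma}/2$, and the bound corresponding to $\gamma$ is below one. By Lemma 5(i), MGSDA equals the oracle solution on $[\lambda/2,\lambda]$. This proves (a) and (c). In case (b), all supports on this interval are contained in $A$ and at least one equals $A$, so the largest equals $A$. $\square$

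### 7.3 Proof of Theorem 3

*Proof of Lemma 6.* Here constants may depend on $C_*$, but not on $\epsilon$. Put $y_j=tv_j+z_j$. Then $z_j=\Pi(y_j)$, and $v_j=0$ if and only if $\|y_j\|\le1$. Let $\Xi=-NZ+E'$, with rows $\xi_j$. By (4.3) and (4.4),

$$\max_j\|e_j\|\le C(1+\|x\|)/R\le C\epsilon,\qquad\|\Xi\|_F\le2\sqrt s/R.$$

Define $z^*=\Pi(\rho x)$ and $h=\max(1/\rho,\|x\|)$, so that $x=hz^*$. Let $\bar z=\operatorname{avg}_Sz_j$.

**1. The strong rows.** For $j\in S$, equation (4.2) reads $y_j=\rho x+\zeta_j$, where

$$\zeta_j=-\frac1{|S|}\sum_{i\in F}a_iz_i+e_j+\xi_j.$$

By (3.2), the first term has norm at most $2\epsilon/R$. Using (4.3) for singletons and for $S$,

$$\operatorname{avg}_S\|\zeta_j\|^2\le C(1+\|x\|)^2/R^2,\qquad\|\operatorname{avg}_S\zeta_j\|\le C/R.$$

Lemma 9(i) gives

$$\operatorname{avg}_S\|z_j-z^*\|^2\le C/R^2,\qquad\|\bar z-z^*\|\le C/R.\tag{7.8}$$

We also need the sharper bound

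$$\|x-h\bar z\|=h\|\bar z-z^*\|\le C/R.\tag{7.9}$$

For $h\le1/4$ it follows from (7.8). For $h>1/4$ we have $\|\rho x\|=\rho h\ge2$, so Lemma 9(ii) gives $\|\bar z-z^*\|\le C/(hR)+C/R^2$. Since $h\le R$, (7.9) follows.

**2. The perturbation of the weak rows.** Let $\mathbf 1_S$ be the indicator vector of $S$. By (3.2) and (7.8), $\|Z-\mathbf 1_Sz^{*\top}\|_F\le C\sqrt s/R\le CR$. Hence

$$\Big(\sum_{i\in F}\|\xi_i\|^2\Big)^{1/2}\le\|N_{FS}\mathbf 1\|+CR\|N\|+\|E'\|_F\le C\epsilon.\tag{7.10}$$

**3. Part (i).** For $i\in F$ we have $y_i=x-a_i\bar z+e_i+\xi_i$. By (7.8) and (7.10), $\|y_i\|\le\|x-a_iz^*\|+C\epsilon$. Suppose that $\big|\|x\|-a_i\big|\le0.6$. Then either $a_i=0$, or $\|x\|\ge0.4$ and $z^*=x/\|x\|$. In both cases $\|x-a_iz^*\|\le0.6$, so $\|y_i\|<1$.

**4. Part (ii).** Now (4.2) gives

$$y_\star=x-\frac12\sum_{a=-K}^K\operatorname{avg}_{I_a}\Pi\Big(x-a\bar z-\frac{z_\star}{2d}+e_i+\xi_i\Big)+e_\star+\xi_\star.$$

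Replace each argument of $\Pi$ by $(h-a)\bar z+e_i$. As $\Pi$ is nonexpansive, (7.9) and (7.10) bound the total change by

$$\frac{CK}R+\frac{CK}d+\frac{\sqrt{|F|}}{2d}\,C\epsilon\le C\epsilon.$$

Next we remove the $e_i$. If $h\le1/4$, then $\|e_i\|\le C/R$, and this costs at most $CK/R\le C\epsilon$.

If $h>1/4$, then $\|z^*\|=1$ and $\|\bar z\|\ge1/2$. At most eight blocks have $|h-a|<4$, and each costs at most $C\epsilon$. By Lemma 9(ii) and (4.3), the others together cost at most

$$C\sum_{a:\,|h-a|\ge4}\Big(\frac{\epsilon}{\sqrt d\,|h-a|}+\frac{\epsilon^2}{|h-a|^2}\Big)\le C\epsilon\,\frac{\log(2K)}{\sqrt d}+C\epsilon^2\le C\epsilon.$$

In both cases, therefore,

$$\|y_\star\|\le\|x-\ell(\bar z)\|+C\epsilon,\qquad\text{where }\ \ell(z)=\frac12\sum_{a=-K}^K\Pi\big((h-a)z\big).$$

Suppose $h>1/4$. Then $\ell(z^*)=hz^*=x$ by (3.4). Lemma 9(i) and (7.8) give $\|\ell(\bar z)-\ell(z^*)\|\le(2K+1)\|\bar z-z^*\|\le C\epsilon$. Thus $\|y_\star\|\le C\epsilon<1$.

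Suppose $h\le1/4$. For fixed $z$ with $0<\|z\|\le1$, regard $\ell(z)$ as a function of $h$. It vanishes at $h=0$ by symmetry. At almost every $h$, at most $2/\|z\|+1$ terms have a nonzero derivative, and each such derivative equals $z$. Hence $\|\ell(z)\|\le3h/2$, which also holds for $z=0$. It follows that $\|y_\star\|\le5h/2+C\epsilon<1$. $\square$

*Proof of Theorem 3.* By (4.1), the oracle solution satisfies (4.2) with

$$x=\Psi_{\min}H^\top u,\qquad E=(\widehat\Psi-\Psi_A)H,\qquad N=W_{AA}^{-1}-\Gamma,\qquad E'=0.$$

We apply Lemma 8 at most $2s+2$ times. None of the resulting events depends on $\lambda$, and together they have probability at least $1-C/p$.

**1. The matrix $N$.** Lemma 8(i) and (7.5) give $R\|N\|\le C\sqrt{1/L+1/s}$. Apply Lemma 8(ii) with $w=\mathbf 1_S$ and with $P$ consisting of the coordinate vectors of $F$. By (3.2) and (7.5),

$$\|N_{FS}\mathbf 1\|\le C\frac{s^{3/2}}n+C\sqrt{\frac{s(|F|+\log p)}n}\le\frac CL+C\sqrt{\frac1L+\frac1{R^2}}.$$

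Since $L\ge\log s$, condition (4.4) holds for large $s$.

**2. The matrix $E$.** For each set $I$ in (4.3), apply Lemma 8(iii) with $w=\mathbf 1_I/|I|$. By (3.3), $\|Q^{1/2}\Psi_A^\top w\|\le\sqrt{3/s}$. Using (7.5), we obtain for every matrix $H$

$$\|\operatorname{avg}_Ie_i\|\le C\Big(\frac1R+\frac1{\sqrt{|I|}}\Big)\sqrt{\frac Ln}\;\|Q^{-1/2}H\|.\tag{7.11}$$

Put $\tau=t\Psi_{\min}/(1+\Lambda)=\theta t\lambda_0$. We have $\widehat Q\preceq2Q$ and $\|\widehat\Psi\widehat Q^{1/2}\|^2\le\|W_{AA}^{-1}\|\le3$. For the matrix $H$ in (4.1), it follows that

$$\sqrt{L/n}\,\|Q^{-1/2}H\|\le C\sqrt{L/n}\,\big(t\sqrt\nu+\sqrt s\big)\le C(1+\tau)/R.\tag{7.12}$$

**3. The vector $x$.** Since $Qu=u/(1+\Lambda)$,

$$x-\tau u=\Psi_{\min}\big(t(\widehat Q-Q)u+Z^\top\widehat\Psi\widehat Qu\big).$$

Whenever $t\lambda_0\le1$, Lemma 8(i) gives

$$\|x-\tau u\|\le\frac{C\Psi_{\min}}{\sqrt{1+\Lambda}}\Big(t\lambda_0\sqrt{\frac{s+L}L}+\sqrt s\Big)\le\frac C{\sqrt{C_0}}\le0.1,\tag{7.13}$$

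provided $C_0$ is large. For such $t$, (7.11)–(7.13) imply (4.3) with an absolute constant $C_*$.

**4. Conclusion.** Choose $\epsilon\le1/2$ as Lemma 6 requires, then take $\sigma$ to be a large multiple of $1/\epsilon$, and finally take $s_0$ large. Let $\lambda$ satisfy $\widehat A(\lambda)\subseteq A$, so that the minimizer is the oracle solution. Lemma 5(ii) gives $t\lambda_0\le1/(c\sigma)\le1$ and $\tau\le2R/(c\sigma)\le K-1$. By (7.13), $\|x\|\le K$, so Lemma 6 applies.

For $\gamma=1/4$, it shows that $\star\notin\widehat A(\lambda)$. For $\gamma=1/3$, it shows that a variable whose height is nearest to $\tau$ is not selected. For $\gamma=1/2$, the same holds if we choose the single height to be an element of $\{0,\dots,K\}$ nearest to $\tau$. $\square$

### 7.4 Proof of Theorem 4

*Proof of Lemma 7.* Write $\mathbf x_j=\sigma\mathbf g_j/\sqrt{n-2}$ with $\mathbf g_j$ standard Gaussian. For a fixed unit vector $\vartheta$, the event

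$$|\mathbf g_j^\top\vartheta|^2\ge\tfrac12\log p,\qquad\|\mathbf g_j\|\le3\sqrt n$$

has probability at least $p^{-1/2}-e^{-2n}\ge p^{-1/2}/2$. It fails for all $j$ with probability at most $e^{-\sqrt p/4}$. Take a union bound over a $(3\sqrt n)^{-1}$-net of the sphere with at most $(9\sqrt n)^n$ points, and recall that $p\ge n^s$. With probability at least $1-1/n$, every unit vector then satisfies

$$\max_j|\mathbf g_j^\top\vartheta|\ge\sqrt{\tfrac12\log p}-1\ge\tfrac12\sqrt{\log p}.$$

This proves the bound on the radius. Note that $r\le\sqrt n$.

Let $\phi(w)=\langle w,\Pi_{\mathcal K}(w)\rangle/\|w\|^2$, which is positive because $0$ is interior to $\mathcal K$. Then $f(w)$ is the projection of $\Pi_{\mathcal K}(w)$ onto $\mathcal E\cap w^\perp$, a space of dimension at most $s$.

The law of $\mathcal K$ is rotation invariant. For fixed $w$, the component of $\Pi_{\mathcal K}(w)$ orthogonal to $w$ is therefore spherically distributed in $w^\perp$. By (F1) and (F2), with probability at least $1-3n^{-20s}$,

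$$\|f(w)\|\le C\|\Pi_{\mathcal K}(w)\|\sqrt{s\log n/n}.$$

The map $f$ is 2-Lipschitz. Indeed, $\Pi_{\mathcal K}$ is nonexpansive, $\|\Pi_{\mathcal K}(w)\|\le\|w\|$, and the projections onto the lines through $w$ and $w'$ differ by at most $\|w-w'\|/\|w\|$. A union bound over a $(1/n)$-net with at most $(6n^4)^{s+1}$ points gives

$$\|f(w)\|\le Cr\sqrt{s\log n/n}+2/n\le C/\sqrt{\log n}\qquad\text{for all }w\in\mathcal E,\ 0<\|w\|\le2n^3.$$

Now let $\|w\|>2n^3$ and $f(w)\ne0$. Let $\bar w$ and $\bar f$ be the unit vectors along $w$ and $f(w)$, and put $w'=n^3(\bar w+\bar f/n)$. Write $\vartheta=\Pi_{\mathcal K}(w)$ and $\vartheta'=\Pi_{\mathcal K}(w')$. The variational inequalities for the two projections give

$$\langle\bar w,\vartheta'-\vartheta\rangle\le2r^2/n^3,\qquad\langle\bar w+\bar f/n,\vartheta-\vartheta'\rangle\le2r^2/n^3.$$

Adding them yields $\langle\bar f,\vartheta-\vartheta'\rangle\le4/n$. Hence

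$$\|f(w)\|=\langle\bar f,\vartheta\rangle\le\langle\bar f,\vartheta'\rangle+4/n\le\|f(w')\|+r/n+4/n.$$

Since $\|w'\|\le2n^3$, the bound extends to $w$. $\square$

*Proof of Theorem 4.* Here $q=1$. We first rescale $D$ so that the irrelevant columns of the design become isotropic. Let $\varrho=\sqrt{n/m}\in[1,2]$.

A nonzero minimizer $v$ of (2.1), with subgradient $z$, satisfies $Wv+\lambda z=(1-D^\top v)D$. Multiplying by $v^\top$ shows that $0<D^\top v<1$. Put $c_v=\varrho/(1+(\varrho^2-1)D^\top v)>0$. Substitution shows that $c_vv$ solves (2.1) with $(D,\lambda)$ replaced by $(\varrho D,c_v\lambda)$. It therefore suffices to treat the lasso with

$$\mathbf X=\begin{pmatrix}\varrho D^\top\\U^\top/\sqrt m\end{pmatrix},\qquad\mathbf y=(1,0,\dots,0)^\top.$$

Its irrelevant columns are independent $\mathcal N(0,\sigma^2I/m)$ vectors, independent of $\mathbf X_A$. Condition on $\mathbf X_A$ and apply Lemma 7, with $\mathcal E$ spanned by $\mathbf y$ and the columns of $\mathbf X_A$. We also work on the events of Lemma 8 used in §7.3.

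Let $v$ be a solution at any $\lambda>0$, and let $z$ now denote its subgradient on $A$. Put

$$\vartheta=(\mathbf y-\mathbf Xv)/\lambda,\qquad w=(\mathbf y-\mathbf X_Av_A)/\lambda\in\mathcal E.$$

We have $w\ne0$ because $W_{AA}$ is nonsingular. The optimality conditions on $A^c$ say that $\vartheta=\Pi_{\mathcal K}(w)$. Those on $A$ say that

$$z=\mathbf X_A^\top\Pi_{\mathcal E}\vartheta=\mathbf X_A^\top\big(\phi(w)w+f(w)\big).$$

Let a prime on a vector denote deletion of its first coordinate. Put $H=\varrho\,\mathbf y^\top\vartheta$ and $t=\phi(w)/\lambda>0$. Separating the first coordinate gives

$$z=D_AH+m^{-1/2}U_A(\Pi_{\mathcal E}\vartheta)'=D_AH-tW_{AA}v_A+m^{-1/2}U_Af(w)'.\tag{7.14}$$

This is (4.2), with $x$, $E$ and $N$ defined from $H$ as in §7.3 and with $E'=m^{-1/2}W_{AA}^{-1}U_Af(w)'$. Since $\|E'\|\le\|W_{AA}^{-1}\|^{1/2}\|f(w)\|\le C/\sqrt{\log n}$, condition (4.4) holds for large $s$. Since $\sqrt{L/n}\,|Q^{-1/2}H|=|x|/\theta$, the bound (7.11) gives (4.3).

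It remains to bound $x$. We have $|H|\le2r$. Multiplying the first equality in (7.14) by $W_{AA}^{-1/2}$ gives $\widehat M^{1/2}|H|\le C\sqrt s+r$. This is at most $2r$ for large $s$, because $r\ge2R\sqrt s/\sigma$ by (7.5). Thus $\sqrt{1+\Lambda}\,|H|\le Cr$ by Lemma 8(i), and

$$|x|=\Psi_{\min}|H|\le C\theta r\sqrt{L/n}\le CR/\sigma\le K$$

when $\sigma$ is a large multiple of $1/\epsilon$. Lemma 6(ii) gives $v_\star=0$. $\square$

### 7.5 Auxiliary Technical Results

**Lemma 8.** *Let $n\ge C(s+L)$ and $N=W_{AA}^{-1}-\Gamma$. Fix $w\in\mathbb R^s$, and let $P$ be an $s\times k$ matrix independent of $W$. With probability at least $1-Cp^{-2}$:*

*(i) both $\|\Gamma^{-1/2}N\Gamma^{-1/2}\|$ and $\|Q^{-1/2}\widehat QQ^{-1/2}-I\|$ are at most $C\sqrt{(s+L)/n}\le1/2$;*

*(ii) $\|P^\top Nw\|\le C\frac sn\|P^\top\Gamma w\|+C\|\Gamma^{1/2}P\|\,\|\Gamma^{1/2}w\|\sqrt{(k+\log p)/n}$;*

*(iii) $\|Q^{1/2}(\widehat\Psi-\Psi_A)^\top w\|\le C\frac sn\|Q^{1/2}\Psi_A^\top w\|+C\|\Gamma^{1/2}w\|\sqrt{L/n}$.*

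*Proof.* After a linear change of variables we may assume $\Gamma=I$. We drop the subscript $A$ and put $\delta=\sqrt{(s+L)/n}$.

(i) By (F2), $\|W^{-1}-I\|\le C\delta$ and $\|D-\Delta\|\le C\delta$. Since $\|Q\|\le1$ and $\|\Delta Q^{1/2}\|\le1$, we obtain $\|DQ^{1/2}\|\le2$ and $\|Q^{1/2}(\widehat M-M)Q^{1/2}\|\le C\delta$. Inverting $Q^{1/2}(I+\widehat M)Q^{1/2}$ proves the claim.

(ii) By scaling and rotation, let $w$ be the first coordinate vector, and partition $W$ accordingly. Then $W^{-1}w=\iota\,(1,-\mathbf g^\top)^\top$, where $m/\iota\sim\chi^2_{m-s+1}$ and $\mathbf g=W_{22}^{-1}W_{21}$. Given $W_{22}$, the vector $\mathbf g$ has distribution $\mathcal N(0,W_{22}^{-1}/m)$. If $P_2$ is $P$ without its first row, then

$$P^\top Nw=(\iota-1)P^\top w-\iota P_2^\top\mathbf g.$$

By (F2), $|\iota-1|\le C(s/n+\sqrt{\log p/n})$ and $\|W_{22}^{-1}\|\le2$. By (F1), $\|P_2^\top\mathbf g\|\le C\|P\|\sqrt{(k+\log p)/n}$. This proves (ii).

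(iii) Take $P=DQ^{1/2}$. Then

$$Q^{1/2}(\widehat\Psi-\Psi)^\top w=P^\top Nw+Q^{1/2}(D-\Delta)^\top w.$$

The last term equals $P^\top w-Q^{1/2}\Psi^\top w$, and its norm is at most $C\|w\|\sqrt{L/n}$ by (F1). Now apply (ii) with $k=q$ and $\|P\|\le2$. $\square$

**Lemma 9.** *For vectors in any Euclidean space:*

*(i) $\|\Pi(y+\zeta)-\Pi(y)\|\le2\|\zeta\|/\max(1,\|y\|)$;*

*(ii) if $\|y\|\ge2$, then*

$$\|\operatorname{avg}_I\Pi(y+\zeta_i)-\Pi(y)\|\le\frac{\|\operatorname{avg}_I\zeta_i\|}{\|y\|}+C\,\frac{\operatorname{avg}_I\|\zeta_i\|^2}{\|y\|^2}.$$

*Proof.* Put $k=\max(1,\|y\|)$ and $k'=\max(1,\|y+\zeta\|)$. Then

$$\Pi(y+\zeta)-\Pi(y)=\frac{\zeta+(k-k')\,\Pi(y+\zeta)}{k},\qquad|k-k'|\le\|\zeta\|,$$

which proves (i).

For (ii), the derivative of $\Pi$ at $y$ has norm at most $1/\|y\|$. The first-order remainder is at most $C\|\zeta\|^2/\|y\|^2$. This follows from Taylor's theorem for $y\mapsto y/\|y\|$ when $\|\zeta\|\le\|y\|/2$, and from (i) otherwise. Averaging the expansion over $I$ proves (ii). $\square$
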